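\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the reachability theorem for linear Stieltjes
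systems with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the system \(x'_g=Ax+Bu\) on a bounded interval, with constant
matrices \(A,B\) and a nondecreasing left-continuous derivator \(g\).
Fern\'andez showed that the Kalman condition is always necessary for exact
controllability, that it is sufficient if \(A\) is regressive and \(g\) is
continuous and nonconstant on a subinterval, and that a measure made of
\(N\) atoms reaches exactly the span of the columns of
\(B,AB,\ldots,A^{N-1}B\). We obtain all three statements from one integral
identity and one feedback. The argument shows that the last description holds
for every derivator, without regressivity, when \(N\le\infty\) is the number
of points in the support of the measure. It needs no evolution family,
exponential formula, Gramian or analyticity. For a Kalman-controllable pair
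with the least possible number of atoms, the same identity bounds the smallest
Gramian eigenvalue explicitly from above.
\end{abstract}

\section{Introduction}

In a Stieltjes differential equation, time is measured by the
Lebesgue--Stieltjes measure \(\mu_g\) of a nondecreasing left-continuous
function \(g\). The state jumps at the atoms of this measure and rests on
intervals without mass. Differential and difference equations are both of this
form, so one may ask what becomes of the rank condition of
\citet{KalmanHoNarendra1963} for a general \(g\).

On time scales, that question was studied by
\citet{BartosiewiczPawluszewicz2006}, \citet{DavisEtAl2009} and
\citet{BohnerWintz2012}. For Stieltjes systems with constant coefficients,
\citet{Fernandez2026} proved three results. The Kalman condition is necessary
for every \(g\) (Proposition~5.8 there). It is sufficient if \(A\) is
regressive and \(g\) is continuous and nonconstant on a subinterval
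(Theorem~5.11). If the measure consists of exactly \(N\) atoms, the reachable
subspace is the Krylov space of order \(N\) (Theorem~5.14). The purpose of this
note is to prove this classification more simply.

\subsection{Contributions and relation to earlier work}

Our main contribution is a direct proof that, for constant \(A,B\) and every
derivator, the subspace reachable from the origin is
\[
 \cR_g(t_0,t_1)=\sum_{0\le j<N}\Ran A^jB,
 \qquad N=\#\supp\bigl(\mu_g|_{[t_0,t_1)}\bigr)\le\infty .
\]
This is Theorem~\ref{thm:main}. It contains the three results above and
removes regressivity from the second. It also settles the cases they leave
open, such as purely atomic measures with infinitely many atoms.

The idea is to follow one scalar quantity \(z^\top x\). If \(k\) is the first
index with \(z^\top A^kB\ne0\), a feedback turns \(z^\top x\) into the
\((k+1)\)-fold integral of the constant \(1\). At the final time this integral
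is the measure of the set of strictly increasing \((k+1)\)-tuples of times, and
that measure is positive precisely when \(k<N\).

In \citet{Fernandez2026} the three results have separate proofs. Necessity
rests on an infinite-product formula for the matrix \(g\)-exponential and on
variation of constants. Sufficiency also uses the Stieltjes product rule, the
inverse evolution, the Gramian criterion, a change of variables and the identity
theorem for analytic functions. The atomic theorem, whose proof there is already
elementary, uses the solved recurrence and a Newton basis of polynomials. The
proof below uses none of these tools. Its analytic input, including the existence
of solutions, is Fubini's theorem and the convergence of the exponential series.

As a second contribution, the same identity makes the energy blow-up of
\citet[Theorem~5.19]{Fernandez2026} quantitative. For completeness we also
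rederive that paper's essential-span formula and uniform Gramian bound. The
arguments for these two are standard, and the main theorem does not depend on
them.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:related}
identifies the origin of the ingredients. Section~\ref{sec:linear} contains the
one lemma we need. Section~\ref{sec:control} proves the theorem and its
consequences.

\section{Preliminaries}\label{sec:prelim}

Fix \(t_0<t_1\) and a derivator, that is, a nondecreasing left-continuous
function \(g:\R\to\R\). Its measure satisfies \(\mu_g([a,b))=g(b)-g(a)\). We put
\[
 \mu:=\mu_g(\,\cdot\,\cap[t_0,t_1)),\qquad M:=\mu(\R),\qquad
 N:=\#\supp\mu\in\{0,1,\ldots,\infty\}.
\]
The support consists of the points all of whose neighborhoods have positive
measure, and its complement is null. Hence \(N\) is finite exactly when \(\mu\)
is a finite sum of point masses, and \(N\) is then the number of atoms.

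We write \(L_g^p=L^p(\mu)\) and use Borel representatives. Vectors carry the
Euclidean norm, matrices the induced norm, and \(\norm{\cdot}_\infty\) is the
supremum norm on \([t_0,t_1]\). For scalar or vector \(f\in L_g^1\), set
\[
 (Vf)(t):=\int_{[t_0,t)}f\,d\mu,\qquad t\in[t_0,t_1].
\]
This function is bounded and left-continuous, hence Borel. The operator \(V\)
commutes with multiplication by constant matrices.

Let \(A\in\R^{n\times n}\), \(B\in\R^{n\times m}\), and let
\(u\in L_g^2\subset L_g^1\) take values in \(\R^m\). As in
\citet{Fernandez2026}, a solution of \(x'_g=Ax+Bu\), \(x(t_0)=x_0\), is
understood in the \(g\)-absolutely continuous sense, which means that
\begin{equation}\label{eq:system}
 x=x_0+V(Ax+Bu)\quad\text{on }[t_0,t_1].
\end{equation}
The \emph{reachable subspace} \(\cR_g=\cR_g(t_0,t_1)\) is the set of values
\(x(t_1)\) obtained from \(x_0=0\). The system is \emph{exactly controllable}
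if every \(x_0\) can be steered to every state at time \(t_1\). By linearity
and Lemma~\ref{lem:V}(iii) below, this is equivalent to \(\cR_g=\R^n\). The
matrix \(A\) is \emph{regressive} if \(I+\mu(\{t\})A\) is invertible for all
\(t\). We never assume this.

The Krylov spaces are
\[
 \cK_r:=\sum_{0\le j<r}\Ran A^jB,\qquad 0\le r\le\infty,
\]
with \(\cK_0=\{0\}\). They increase with \(r\), and \(\cK_r=\cK_n\) for
\(r\ge n\) by the Cayley--Hamilton theorem. The pair \((A,B)\) is
\emph{Kalman controllable} if \(\cK_n=\R^n\). Its \emph{controllability index}
is \(\nu:=\min\{r\ge1:\cK_r=\cK_n\}\).

\section{Relation to other control frameworks}\label{sec:related}

\paragraph{Continuous-time systems.}
Differentiating an output until the input appears, and then cancelling the
remaining state term by feedback, is the classical relative-degree computation;
see \citet{Brockett1965}, \citet{FalbWolovich1967} and
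\citet[Chapter~4]{Isidori1995}. We borrow this device. In integrated form it
applies unchanged to any derivator.

\paragraph{Systems on time scales.}
\citet{BartosiewiczPawluszewicz2006} obtained the Kalman criterion without
regressivity on time-scale intervals with at least \(n+1\) points; see the
account in \citet[Section~1 and proof of Theorem~4.3]{PawluszewiczTorres2010}.
This is the closest precedent for counting points and for dropping regressivity.
The proof of \citet[Lemma~2.6 and Theorem~2.7]{DavisEtAl2009} assumes
regressivity and uses a finite expansion of the exponential, orthogonalization
and convolution.

\paragraph{Measure-driven equations.}
Integrals over strictly ordered times, their factorial bound and the resulting
Peano series are standard; see \citet{GillJohansen1990}. Up to normalization,
the functions \(V^k\one\) are the time-scale monomials of
\citet{BohnerPeterson2001} and the Stieltjes monomials of
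\citet{CoraFernandezTojo2023}. We prove the few properties that we use.

\section{Iterated integrals and linear equations}\label{sec:linear}

\begin{lemma}[Iterated integrals]\label{lem:V}
Let \(k\ge1\) be an integer.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If \(k\le N\), then \((V^k\one)(t_1)>0\). If \(k>N\), then \(V^kf=0\) for
every \(f\in L_g^1\).
\item For bounded Borel \(f\), one has
\(\norm{V^kf}_\infty\le\norm{f}_\infty M^k/k!\).
\item For \(F\in\R^{n\times n}\), \(x_0\in\R^n\) and \(f\in L_g^1\), the
equation \(x=x_0+V(Fx+f)\) has exactly one solution, and it is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{eq:simplex}
 (V^kf)(t)=\int_{\{s_1<\cdots<s_k<t\}}f(s_1)\,d\mu^{\otimes k}.
\end{equation}
Let \(S=\{s_1<\cdots<s_k\}\), so that \((V^k\one)(t_1)=\mu^{\otimes k}(S)\).

(i) If \(k\le N\), take disjoint open intervals around \(k\) points of the
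support. Their product, in increasing order, lies in \(S\) and has positive
measure. If \(k>N\), no \(k\)-tuple of support points is strictly increasing,
so \(S\) is null.

(ii) Permuting coordinates gives \(k!\) disjoint copies of \(S\) of equal
measure. Hence \(\mu^{\otimes k}(S)\le M^k/k!\).

(iii) By (ii), the series \(\sum_{j\ge0}F^jV^j(x_0+Vf)\) converges uniformly,
and its sum solves the equation. Every solution is bounded because \(V\)
produces bounded functions. The difference \(y\) of two solutions satisfies
\(y=F^jV^jy\) for all \(j\), so \(y=0\) by (ii).
\end{proof}

\section{Exact controllability}\label{sec:control}

\subsection{The reachable subspace for constant coefficients}

\begin{theorem}[Reachable subspace for an arbitrary derivator]\label{thm:main}
Let \(A\) and \(B\) be constant, let \(g\) be any derivator, and let
\(N=\#\supp\mu\le\infty\). Then \(\cR_g(t_0,t_1)=\cK_N\).
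\end{theorem}

\begin{proof}
Let \(x=V(Ax+Bu)\) and \(z\in\R^n\). For every integer \(k\ge0\),
\begin{equation}\label{eq:key}
 z\perp\cK_k
 \quad\Longrightarrow\quad
 z^\top x=V^{k+1}\bigl(z^\top A^k(Ax+Bu)\bigr).
\end{equation}
For \(k=0\) this is the equation multiplied by \(z^\top\). If
\(z^\top A^kB=0\), the integrand equals
\(z^\top A^{k+1}x=V\bigl(z^\top A^{k+1}(Ax+Bu)\bigr)\), which gives the step
from \(k\) to \(k+1\).

Suppose that \(z\perp\cK_N\). If \(N<\infty\), then \eqref{eq:key} with \(k=N\)
and Lemma~\ref{lem:V}(i) give \(z^\top x=0\). If \(N=\infty\), then
\(z^\top x=V^{k+1}(z^\top A^{k+1}x)\) for all \(k\), and the right-hand side
tends to zero by Lemma~\ref{lem:V}(ii). In both cases \(z\perp\cR_g\).

Suppose that \(z\not\perp\cK_N\). Let \(k<N\) be the least index with
\(z^\top A^kB\ne0\), and choose \(v\in\R^m\) with \(z^\top A^kBv=1\). Apply the
feedback
\begin{equation}\label{eq:feedback}
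 u=(1-z^\top A^{k+1}x)\,v.
\end{equation}
The resulting equation is \(x=V(Fx+Bv)\) with \(F=A-Bvz^\top A^{k+1}\). It has
a bounded solution by Lemma~\ref{lem:V}(iii), so \eqref{eq:feedback} defines a
control in \(L_g^2\) with trajectory \(x\). By construction,
\(z^\top A^k(Ax+Bu)=1\). Since \(z\perp\cK_k\) and \(k+1\le N\),
\eqref{eq:key} and Lemma~\ref{lem:V}(i) give
\[
 z^\top x(t_1)=(V^{k+1}\one)(t_1)>0.
\]
Thus \(z\not\perp\cR_g\).

The subspaces \(\cR_g\) and \(\cK_N\) of \(\R^n\) have the same orthogonal
complement, so they are equal.
\end{proof}

\subsection{The Kalman condition and finite atomic derivators}

The results of \citet{Fernandez2026} quoted in the introduction follow by
reading off \(N\).

\begin{corollary}[Classification for constant coefficients]\label{cor:class}
Let \(A\) and \(B\) be constant.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every derivator, \(\cR_g\subset\cK_n\). The system is exactly
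controllable if and only if \((A,B)\) is Kalman controllable and \(N\ge\nu\).
\item If \(g\) is continuous and nonconstant on some
\([a,b]\subset[t_0,t_1)\), exact controllability is equivalent to
\(\rank[B,AB,\ldots,A^{n-1}B]=n\).
\item If \(\mu\) consists of exactly \(N\) atoms, \(1\le N<\infty\), then
\(\cR_g=\Ran[B,AB,\ldots,A^{N-1}B]\), whatever their positions and positive
masses. Exact controllability holds if and only if this matrix has rank \(n\).
\item For a Kalman-controllable pair, \(\nu\) is the least number of atoms with
which a purely atomic derivator gives exact controllability.
\end{enumerate}
\end{corollary}

\begin{proof}
We have \(\cK_N\subset\cK_n\), and \(\cK_N=\R^n\) exactly when \(\cK_n=\R^n\)
and \(N\ge\nu\). This gives (i) and (iv), and (iii) is the theorem for finite
\(N\). In (ii), \(g\) takes infinitely many values on \([a,b]\), whereas for
finite \(N\) it takes only \(N+1\) values on \([t_0,t_1]\). So \(N=\infty\) and
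\(\cR_g=\cK_n\).
\end{proof}

\begin{remark}[The finite atomic case on its own]
If only (iii) is wanted, even Lemma~\ref{lem:V} can be omitted. Let \(R_j\) be
the set of states reachable just after the \(j\)-th atom, with \(R_0=\{0\}\). If
the next atom has mass \(\delta\), then \eqref{eq:system} gives
\(R_{j+1}=(I+\delta A)R_j+\Ran B\). Assume \(R_j=\cK_j\). Then
\(\Ran B\subset R_{j+1}\subset\cK_{j+1}\), and
\[
 \delta A^{i+1}B=(I+\delta A)A^iB-A^iB
\]
shows successively, for \(i=0,\ldots,j-1\), that
\(\Ran A^{i+1}B\subset R_{j+1}\). Hence \(R_{j+1}=\cK_{j+1}\).
\end{remark}

\subsection{Variable coefficients and the Gramian}

In this subsection only, \(A\in L_g^1\) and \(B\in L_g^2\) may depend on time.
For an interval \(E\subset[t_0,t_1)\), consider the Peano series
\begin{equation}\label{eq:peano}
 P(E):=I+\sum_{k\ge1}\int_{E^k\cap\{s_1<\cdots<s_k\}}
 A(s_k)\cdots A(s_1)\,d\mu^{\otimes k}.
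\end{equation}
The permutation argument of Lemma~\ref{lem:V}(ii), applied to the measure
\(\norm{A}\mu\), bounds the \(k\)-th term by \(\alpha^k/k!\), where
\(\alpha=\int\norm{A}\,d\mu\). Put
\[
 \Phi(t,s):=P([s,t)),\qquad \Phi(t,s^+):=P((s,t)),\qquad
 H(s):=\Phi(t_1,s^+)B(s).
\]
The function \(s\mapsto\Phi(t,s^+)\) is bounded by \(e^\alpha\) and is Borel by
Fubini's theorem. So \(H\in L_g^2\), and the Gramian
\(W:=\int HH^\top d\mu\) is well defined.

\begin{proposition}[Essential span and minimum energy]\label{prop:span}
For \(A\in L_g^1\) and \(B,u\in L_g^2\), equation \eqref{eq:system} has the
unique solution
\begin{equation}\label{eq:voc}
 x(t)=\Phi(t,t_0)x_0+\int_{[t_0,t)}\Phi(t,s^+)B(s)u(s)\,d\mu(s).
\end{equation}
Moreover,
\[
 \cR_g=\Ran W=\{z:H^\top z=0\ \mu\text{-a.e.}\}^\perp,
\]
and the last space is by definition the essential span of the spaces
\(\Ran H(s)\). If \(W\) is invertible, \(u^*=H^\top W^{-1}d\) is the unique
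control of least norm steering \(0\) to \(d\), and
\(\norm{u^*}_{L_g^2}^2=d^\top W^{-1}d\).
\end{proposition}

\begin{proof}
On bounded Borel functions, the operator \(Lx:=V(Ax)\) satisfies
\(\norm{L^k}\le\alpha^k/k!\). As in Lemma~\ref{lem:V}(iii), the unique solution
is \(\sum_{k\ge0}L^k(x_0+V(Bu))\). Applying Fubini's theorem to each term gives
\eqref{eq:voc}.

Consequently \(z\perp\cR_g\) if and only if \(\int z^\top Hu\,d\mu=0\) for all
\(u\). Taking \(u=H^\top z\) shows that this means \(H^\top z=0\) almost
everywhere. Since \(z^\top Wz=\int\norm{H^\top z}^2d\mu\), it also means
\(Wz=0\). Now take orthogonal complements.

Finally, \(\int Hu^*d\mu=d\), and every \(u\) with \(\int Hu\,d\mu=d\) satisfies
\(\langle u,u^*\rangle=d^\top W^{-1}d=\norm{u^*}^2\) in \(L_g^2\). Therefore
\(\norm{u}^2=\norm{u^*}^2+\norm{u-u^*}^2\).
\end{proof}

Formula \eqref{eq:voc}, with initial time \(s\) and \(u=0\), identifies
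\(\Phi(\cdot,s)\) as the fundamental matrix. Separating \(s_1=s\) from
\(s_1>s\) in \eqref{eq:peano} gives
\(\Phi(t,s)=\Phi(t,s^+)(I+\mu(\{s\})A(s))\) for \(s<t\). In the regressive case
our \(\Phi(t,s^+)\) is therefore the post-jump propagator of
\citet{Fernandez2026}, and we recover Theorem~5.4, Corollary~5.5 and
Proposition~5.7 of that paper.

\subsection{Control energy for finitely many atoms}

When \(W\) is invertible, Proposition~\ref{prop:span} shows that the largest
minimum energy over unit displacements is
\(\norm{W^{-1}}=1/\lambda_{\min}(W)\).

\begin{proposition}[Dependence on the masses]\label{prop:energy}
Let \((A,B)\) be a constant Kalman-controllable pair, and let \(\mu\) consist of
atoms \(\tau_1<\cdots<\tau_N\) with masses \(\delta_1,\ldots,\delta_N>0\).
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If \(N=\nu\), then
\[
 0<\lambda_{\min}(W)\le
 \norm{A^{N-1}B}^2\,\delta_1(\delta_2\cdots\delta_N)^2.
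\]
Hence \(\norm{W^{-1}}\to\infty\) whenever the masses stay bounded and the
smallest of them tends to zero.
\item If \(N\ge\nu\), then \(\lambda_{\min}(W)\) has a positive lower bound as
the masses range over a compact subset of \((0,\infty)^N\).
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases \(W\) is positive definite, by Theorem~\ref{thm:main} and
Proposition~\ref{prop:span}.

(i) Choose a unit vector \(z\perp\cK_{N-1}\), and let \(x=V(Ax+Bu)\). Then
\(V^Nx=0\) by Lemma~\ref{lem:V}(i). The only increasing \(N\)-tuple of atoms is
\((\tau_1,\ldots,\tau_N)\), so \eqref{eq:key} with \(k=N-1\) and
\eqref{eq:simplex} give
\[
 z^\top x(t_1)=\delta_1\cdots\delta_N\,z^\top A^{N-1}B\,u(\tau_1).
\]
By comparison with \eqref{eq:voc}, \(z^\top H\) equals
\(\delta_2\cdots\delta_N\,z^\top A^{N-1}B\) at \(\tau_1\) and vanishes at the
other atoms. Thus
\[
 \lambda_{\min}(W)\le z^\top Wz
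 =\delta_1(\delta_2\cdots\delta_N)^2\norm{z^\top A^{N-1}B}^2.
\]

(ii) We argue as in \citet[Corollary~5.20]{Fernandez2026}. By
\eqref{eq:peano}, \(W\) is a polynomial in the masses alone. So
\(\lambda_{\min}(W)\) is continuous and positive on \((0,\infty)^N\), and it is
bounded away from zero on compact sets.
\end{proof}

\subsection{An example with dense atoms and a singular jump}

\begin{example}
Enumerate the rationals of \([t_0,t_1)=[0,1)\) as \(q_0,q_1,\ldots\), and let
\(\mu\) consist of the masses \(2^{-j}\) at \(q_j\). Take
\[
 A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad
 B=\begin{pmatrix}0\\1\end{pmatrix}.
\]
There are infinitely many atoms, \(g\) is continuous on no nondegenerate
subinterval, and the jump matrix \(I+A\) at \(q_0\) is singular. Since
\(N=\infty\) and \(\rank[B,AB]=2\), the system is nevertheless exactly
controllable. For \(z=(1,0)^\top\), the feedback \eqref{eq:feedback} is
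\(u=1-x_1+2x_2\). Starting from the origin, it gives \(x_2-x_1=V\one\) and
\(x_1=V^2\one\), so that
\[
 x_1(1)=\sum_{q_i<q_j}2^{-i-j}=\frac12\Bigl(4-\frac43\Bigr)=\frac43.
\]
\end{example}

\section{Conclusions}

For constant coefficients, the derivator affects the reachable subspace only
through the number of points in the support of its measure. That number says how
many times the constant \(1\) can be integrated before the result vanishes, and
the \((k+1)\)-th integration makes the directions \(\Ran A^kB\) available. The
continuous and finite atomic theorems are instances of this one fact, and neither
needs invertible jumps. The sizes of the masses matter for the cost of control.
For a Kalman-controllable pair with \(\nu\) atoms, identity \eqref{eq:key} gives
an explicit lower bound on the worst-case cost.

\end{document}
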